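# A Roberts-type Theorem for Near-Optimal Truthful Mechanisms for the 0-1 Multiple-choice Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the 0-1 Multiple-Choice Knapsack Problem (0-1 MCKP) when each of the $m\ge2$ classes has a selfish owner, who reports its weights and its rational profits. We prove that a deterministic truthful mechanism with error $\epsilon\le10^{-5}/m$ is an exact optimizer. It maximizes a fixed weighted sum of the owners' profits, at weighted VCG prices, on every instance that is *loose* (the weights leave a little slack) and *generic* (there are no ties). Every 0-1 MCKP instance reduces to one of this kind. The theorem allows vector weights, needs no scalability, independence or full-allocation assumption, and fails for $\epsilon=1/m$. Under the Exponential Time Hypothesis, it implies that the exponent $\mathbf O(1/\epsilon)$ of the known deterministic truthful PTAS is optimal for classes of unbounded size.

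**Keywords:** Approximation Scheme, Truthful Mechanism, 0-1 Multiple-choice Knapsack, Multi-unit Auction.

## 1 Introduction

An instance of the 0-1 MCKP consists of a capacity $c$ and classes $N_1,\dots,N_m$ with $n$ items in all. Item $j\in N_i$ has weight $w_{ij}$ and profit $p_{ij}$. The task is:

$$\text{maximize}\quad\sum_{i=1}^m\sum_{j\in N_i}p_{ij}x_{ij}$$

$$\text{subject to}\quad\sum_{i=1}^m\sum_{j\in N_i}w_{ij}x_{ij}\le c,\qquad\sum_{j\in N_i}x_{ij}\le1\ \ (i=1,\dots,m),\qquad x_{ij}\in\{0,1\}.$$

Lawler [10] gave a fully polynomial time approximation scheme (FPTAS), and Bansal and Venkaiah [1] improved its running time to $\mathbf O(nm/\epsilon)$. Their scheme computes an estimate $P_0$ of the optimum and rounds the profits to multiples of $\epsilon P_0/m$.

Often the classes are the requests of different parties. The problem is then a multi-unit auction, and the algorithm should be *truthful*: nobody should gain by misreporting. There is a truthful FPTAS for one-item classes [2], and there are randomized schemes for general classes [3, 13]. Dobzinski and Nisan [4] gave a deterministic truthful PTAS, which enumerates the choices of about $1/\epsilon$ classes exactly. They showed that mechanisms of the Vickrey–Clarke–Groves (VCG) type cannot give an FPTAS unless $\mathbf P=\mathbf{NP}$, and left other mechanisms open.

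The underlying question is what a truthful approximation algorithm can look like. Green and Laffont [7] characterized the exactly optimal mechanisms. Roberts [12] characterized all mechanisms for unrestricted valuations, but his theorem does not apply to auctions, where an owner cares only about his own share. The characterizations for auctions that we know of assume an independence or non-bossiness condition [9, 11], or two owners and full allocation [6, 9]. The closest result is that of Dobzinski and Nisan [5]. It treats every ratio better than $1/2$, for two owners and for *scalable* mechanisms, whose output does not depend on the unit of profit. With more owners there is a new difficulty: a losing or negligible bid may influence how the others are treated.

We answer the question for any number of owners, when $\epsilon\le10^{-5}/m$. On loose generic instances, defined below, a deterministic truthful mechanism must be weighted VCG (Theorem 3.0.1). No rounding in the manner of [1] is possible there: every difference in weighted profit must be respected, however small it is compared with $P_0$.

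From [5] we take the ideas of studying prices through two-item bids, and of letting one weight serve both as a light and as a heavy item. The linearity argument in Section 2.1 is a form of Pexider's functional equation, familiar from Roberts-type proofs. Our main contribution is an induction that replaces artificial bids by real classes, one owner at a time.

Section 1.1 fixes the terminology. Section 2 determines the prices in stages. Section 3 proves the characterization and its computational consequences, and Section 4 concludes.

### 1.1 Terminology for Truthful Mechanisms

We allow the capacity to be a vector of $d$ positive integers. Vectors are compared coordinatewise, and $|w|$ is the sum of the coordinates. The 0-1 MCKP is the case $d=1$.

An *item* is a pair $(w,p)$, where $w$ is a nonzero integer vector with $0\le w\le c$ and $p>0$ is rational. Each of $m\ge2$ owners may bid any nonempty class of at most $q$ items, where $2\le q\le\infty$. We write $[w,p]_i$ for a one-item bid of owner $i$. A *packing* takes at most one item from each class and has total weight at most $c$.

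For a list of bids $e$, let $\mathrm{OPT}(e;s)$ be the largest profit of a packing of weight at most $s$, and put $\mathrm{OPT}(e)=\mathrm{OPT}(e;c)$. Given multipliers $\lambda_i>0$, the *weighted profit* of an item of owner $i$ is $\lambda_ip$. We write $\mathrm{OPT}_\lambda$ for the corresponding optimum.

A *mechanism* deterministically maps the bids to payments and to nonnegative integer shares $s_i$ with $\sum s_i\le c$. Each owner *selects* a most profitable item that fits in his share, and is *served* if there is one. The mechanism is *truthful* if bidding his true class always maximizes an owner's profit minus payment. It has *error* $\epsilon$ if the selected items always have profit at least $(1-\epsilon)\mathrm{OPT}$.

Fix nonnegative integer vectors $\sigma_1,\dots,\sigma_m$, called *bases*, with $|\sigma_i|=m+2$ and $\sigma=\sum\sigma_i\le c$. An instance is *loose* if:

- **(L1)** every weight $w$ in $N_i$ satisfies $w\ge\sigma_i$ and $w\not\le\sigma$;
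- **(L2)** every packing still fits after $\sigma_i$ is added for each owner $i$ that it leaves out.

For $d=1$ we have $\sigma=m(m+2)$. Multiplying the weights by $\sigma+1$ and taking capacity $(\sigma+1)c+\sigma$ makes any instance loose without changing its packings. A combinatorial auction, where $c=(1,\dots,1)$, becomes loose when $m+2$ personal dummy goods are added to all bundles of each bidder.

An instance is *generic* for $\lambda$ if distinct packings have distinct weighted profits.

## 2 The Prices of a Near-Optimal Truthful Mechanism

Fix a truthful mechanism with error $\epsilon\le10^{-5}/m$. All profits below range over rational numbers.

Fix the bids $e$ of the owners other than $i$. By truthfulness, the payment of $i$ depends only on his share. Let $\pi_i(w;e)$ be his least payment for an attainable share containing $w$, shifted by a constant so that $\pi_i(0;e)=0$. These *prices* are nondecreasing in $w$. Truthfulness gives the usual taxation principle:

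> The item selected by $i$ maximizes $p-\pi_i(w;e)$ over his class, where being unserved counts as the item $(0,0)$.

A bid $[c,t]_i$ with $(1-\epsilon)t>\mathrm{OPT}(e)$ must be served. Hence all prices are at most $\mathrm{OPT}(e)/(1-\epsilon)$. Define the *discount*

$$D_i(w;e)=\pi_i(c;e)-\pi_i(w;e)\ge0.$$

Our aim is to show that $\lambda_iD_i(w;e)=\mathrm{OPT}_\lambda(e;c-w)$. We omit $e$ when it is clear.

### 2.1 Two Owners

**Lemma 2.1.1** *Let $i\ne j$, let $e$ be the bids of the other owners, and let $E=\mathrm{OPT}(e)$. There are numbers $\beta$ and $\rho=\rho_{ij}(e)\in[1-\epsilon,1/(1-\epsilon)]$, with $\rho_{ji}(e)=1/\rho$, such that the following hold for all nonzero weights $a,b$ with $a+b\le c$.*

1. *$D_i(a;[b,y]_j,e)$ is affine in $y$ with slope $\rho$, for $y>\mathrm{OPT}(e;c-a)-\mathrm{OPT}(e;c-a-b)+60\epsilon E$.*

2. *If $y$ is in this range, and $x$ is in the range obtained by exchanging $a$ and $b$, then*
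$$y+D_j(b;[a,x]_i,e)=\big(x+D_i(a;[b,y]_j,e)\big)/\rho+\beta.$$

3. *Let $\bar a\le c$ satisfy $\bar a+b\not\le c$, and put*
$$\Delta=\max\{\mathrm{OPT}(e;c-a),\mathrm{OPT}(e;c-\bar a)\}-\mathrm{OPT}(e;c-a-b).$$
*Then $\kappa=D_i(\bar a;[b,y]_j,e)$ is constant for $y>\Delta+60\epsilon E$, and*
$$\pi_j(c;[\bar a,t]_i,e)=(t+\kappa)/\rho+\beta\qquad\text{for }t>6E.$$

**Proof:** Fix $a,b,\bar a$ as in part 3, where $\bar a=c$ is allowed. Suppressing $e$, define

$$f(y)=\pi_i(\bar a;[b,y]_j)-\pi_i(a;[b,y]_j),\qquad g(x)=D_j(b;[a,x]_i),\qquad h(t)=\pi_j(c;[\bar a,t]_i).$$

Take $R>0$ with $R\ge E$, and consider the intervals

$$I=(2R,7R),\qquad J=\{y>\Delta+60\epsilon E:\ R/2<\max(y,E)<2R\}.$$

Note that $\Delta\le E$. Treating $y\le2E$ and $y>2E$ separately, we get $y-\Delta\ge30\epsilon\max(y,E)>15\epsilon R$ on $J$. Also $f<4R$ on $J$, and $0\le g<9R$ on $I$.

*Three outcomes.* Let $i$ bid a light item $(a,x)$ with $x\in I$, and possibly a heavy item $(\bar a,x')$. Let $j$ bid a light item $(b,y)$ with $y\in J$, and possibly a heavy item $(c,y')$. Assume $x',y'<12R$, so that the optimum is below $13R$.

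Either both light items are selected, or one owner selects his heavy item and the other is unserved. Indeed, any other outcome loses at least $\min(y-\Delta,\,x-E)>13\epsilon R$. If $x'=x$, then selecting $\bar a$ also loses at least $y-\Delta$. Hence $f\ge0$.

For $x_0<x<x_1$ in $I$ and $y_0<y<y_1$ in $J$, we claim:

- (i) If both light items are selected, then $x'-x\le f(y_1)$ and $y'-y\le g(x_1)$.
- (ii) If $i$ selects $\bar a$, then $x'-x\ge f(y_0)$. If $j$ selects $c$, then $y'-y\ge g(x_0)$.

In (i), owner $j$ stays served when he switches to $[b,y_1]_j$, so $i$ still selects $a$. In (ii), owner $j$ stays unserved when he switches to $[b,y_0]_j$, so $i$ still selects $\bar a$. The claims about $g$ are symmetric. Applying (i) when $j$ bids only his light item shows that $f$ is nondecreasing.

*The three outcomes meet.* We show that, for $t>2R$,

$$t>x+f(y)\ \Rightarrow\ h(t)\ge y+g(x),\qquad t<x+f(y)\ \Rightarrow\ h(t)\le y+g(x).\tag{1}$$

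In the first case, use light profits $x^+>x$ and $y^-<y$ close to $x$ and $y$. Take $x'<t$ just above $x^++f(y)$, and $y'$ just below $y^-+g(x)$. By (i) and (ii), owner $i$ selects $\bar a$. He stays served with the bid $[\bar a,t]_i$. Then $j$ is unserved, so $h(t)\ge y'$.

In the second case, use light profits $x^-<x$ and $y^+>y$. Take $t<x'<x^-+f(y)$, and $y'$ just above $y^++g(x)$. Now $j$ selects $c$, and he stays served with $[c,y'']_j$ for any $y''>y'$. Against this bid the price of $\bar a$ is at least $x'$, so $[\bar a,t]_i$ is unserved. Since $(1-\epsilon)t>E$, the two one-item bids cannot both be unserved. Thus $h(t)\le y''$. Taking limits gives (1).

*Linearity.* Take a subinterval of $I$ of length $\ell$, on which $g$ increases by $\gamma$. Take a subinterval of $J$ of length $\delta$, on which $f$ increases by $\psi$. Applying (1) at two opposite corners of their product gives

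$$\psi>\ell\ \Rightarrow\ \gamma\le\delta,\qquad\psi<\ell\ \Rightarrow\ \gamma\ge\delta.\tag{2}$$

So $f$ cannot increase more on a shorter interval than on a longer one. Otherwise an $\ell$ between the two increments, which is available because $f<4R$, would contradict (2). Cutting any two intervals into equal pieces of nearly the same length now shows that all difference quotients of $f$ agree. Call their value $\rho$.

If $\rho=0$, then (2) makes $g$ unbounded. So $\rho>0$, and (2) shows that $g$ is affine with slope $1/\rho$. By (1), $h$ is affine on the interval spanned by the values $x+f(y)$, and as affine functions

$$h(x+f(y))=y+g(x).\tag{3}$$

The boxes $I\times J$ for $R$ and $2R$ overlap. Hence the same affine formulas hold for all $y>\Delta+60\epsilon E$, all $x>2E$ and all $t>6E$.

The function $g$ does not depend on $\bar a$, and for $\bar a=c$ the function $h$ does not depend on $a,b$. So $\rho$ is independent of all three weights. Define $\beta$ by $\pi_j(c;[c,t]_i)=t/\rho+\beta$. The case $\bar a=c$ and its mirror image give parts 1 and 2, and $\rho_{ji}=1/\rho$. The functions $f$ for $c$ and for $\bar a$ have equal slopes and differ by $\kappa$, so (3) gives part 3. Finally, the upper bound on prices gives $\rho,1/\rho\le1/(1-\epsilon)$. ∎

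### 2.2 Three Owners

The slope $\rho_{ij}(e)$ could depend on $e$. We show that it does not depend on a sufficiently valuable one-item bid.

**Lemma 2.2.1** *Let $i,j,k$ be distinct, let $e$ be the bids of the remaining owners, and let $E=\mathrm{OPT}(e)$. There is a number $\bar\rho_{ij}$ such that $\rho_{ij}([w,u]_k,e)=\bar\rho_{ij}$ whenever some nonzero $a,b$ satisfy $a+b+w\le c$ and*

$$u>\mathrm{OPT}(e;c-a-b)-\mathrm{OPT}(e;c-a-b-w)+1500\epsilon E.$$

*Moreover, $\bar\rho_{jk}=\bar\rho_{ji}\,\bar\rho_{ik}$.*

**Proof:** *Independence of $u$.* Write the bound on $u$ as $\Delta+1500\epsilon E$. For $R\ge E$, restrict $u$ further by $R/2<\max(u,E)<2R$. As before, $u-\Delta>375\epsilon R$.

Consider $F(y,u)=D_i(a;[b,y]_j,[w,u]_k,e)$ for $y\in(4R,5R)$. By Lemma 2.1.1(1), $F$ is affine in $y$ with slope $\rho_{ij}([w,u]_k,e)$. It is also affine in $u$. Indeed, since $y>E$, the threshold for $u$ in that lemma is at most $\Delta+360\epsilon R$. So the slope is affine in $u$ on overlapping intervals, and hence on the whole ray. Being bounded, it is constant.

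*Independence of $w$.* Suppose that $w$ and $w'$ both fit with $a+b$. Let the three owners bid weights $a$, $b$ and $w$ or $w'$, with profits $x,y,u\in(R,2R)$ and $R$ large.

By the previous step, $D_k(w)$ and $D_k(w')$ have the same constant slopes in $x$ and $y$. So they differ by a constant. By Lemma 2.1.1(2) for the pair $i,k$, the two values of $D_i(a)$ also differ by a constant. Their slopes in $y$ therefore agree.

This links $w$ to any unit vector below it. It also links any two unit vectors, because $|c|\ge4$.

*The product rule.* Take $r\le c$ with $|r|=2$. Let $k$ bid $[c-r,u]_k$ with $u\in(3R,4R)$, and let $x,y\in(R,2R)$ with $R$ large. We compute the number $\beta$ of the pair $i,j$ from Lemma 2.1.1(2) in two ways.

First take $a=\sigma_i$ and $b=\sigma_j$. Neither fits with $c-r$, so neither discount depends on $u$, by Lemma 2.1.1(3) with light weights $r$ and $c-r$. Hence $\beta$ does not depend on $u$.

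Next take $a+b=r$. Now the discounts of $i$ and $j$ have slopes $\bar\rho_{ik}$ and $\bar\rho_{jk}$ in $u$. So $\beta$ has slope $\bar\rho_{jk}-\bar\rho_{ji}\bar\rho_{ik}$, which must vanish. ∎

### 2.3 Probes and Ghosts

Fix a loose instance $N_1,\dots,N_m$. Let $W_i$ consist of $\sigma_i$ and the weights in $N_i$. Choose vectors $c\ge r_1\ge\dots\ge r_m\ge0$ with $|r_k|=m+2-k$.

A *layout* $X$ divides the owners into a nonempty set $T$ of *probes*, a set of *ghosts*, and a set $O$ of *ordinary* owners. It gives each probe a weight $X_j\in W_j$, with $\sum_TX_j\le c$. For $U\subseteq T$, let $X^U$ be the layout in which the weights of $U$ are shrunk to their bases.

Let $Z(X)$ be the largest profit of a packing of the ordinary classes that fits with all the probes. A number $H>0$ is a *valid scale* for $X$ if

$$Z(X^U)\le(|U|+1)H/8\qquad\text{for all }U\subseteq T.$$

Put $M=mH$. A *standard profile* at a valid scale $H$ consists of the following bids.

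- Each probe $j$ bids $[X_j,y_j]_j$, with $2H<y_j<3H$.
- Each ghost $k$ bids $[c-r_k,u_k]_k$, with $4M+2kH<u_k<4M+(2k+1)H$.
- Each ordinary owner $\ell$ bids $N_\ell$.

A ghost's item fits with no other item, so a ghost stands for an owner who gets nothing. Probes and ordinary owners together yield less than $4M$, and the optimum is below $7M$. We record two estimates.

**(G)** In the room $c-r_k$, or in the room $c-X_i$, the owners other than ghost $k$ yield less than $u_k-H$. This holds because only ghosts of smaller index fit in the first room, and none fits in the second.

**(P)** A ghost-free packing that leaves out $\nu\ge1$ probes has profit at most
$$\sum_Ty_j-2\nu H+(\nu+1)H/8\ \le\ \sum_Ty_j-7H/4.$$
This holds because, by (L2), its ordinary part fits in $X^U$, where $U$ is the set left out.

**Lemma 2.3.1** *For a layout $X$ and $i\in T$, the discount $D_i(X_i)$ is given by a single polynomial in $(y_j)_{j\in T\setminus i}$ on all standard profiles at all valid scales.*

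**Proof:** We have $60\epsilon\cdot7M<H$. By (P), each $y_j$ lies in the range of Lemma 2.1.1(1), so the discount is affine in it. By (G), each $u_k$ lies in the range of Lemma 2.1.1(3), with $a=r_k$, $b=c-r_k$ and $\bar a=X_i$. So the discount does not depend on $u_k$.

Thus the discount is a polynomial on the box of profits at each scale. The valid scales form a ray, and the boxes at nearby scales overlap. ∎

**Lemma 2.3.2** *There are multipliers $\lambda_1=1,\lambda_2,\dots,\lambda_m\in[1-\epsilon,1/(1-\epsilon)]$, independent of the instance, such that $\lambda_iD_i(X_i)=\sum_{j\in T\setminus i}\lambda_jy_j$ in every standard profile with $O=\emptyset$.*

**Proof:** Let $i,j\in T$, and let $k$ be a third owner. Since $1500\epsilon\cdot7M<H$, Lemma 2.2.1 applies to the bid of $k$. For a probe, take $a=\sigma_i$ and $b=\sigma_j$. For a ghost, take $a+b=r_k$ and use (G).

So $\rho_{ij}$ is unchanged when $k$ is turned into a probe of weight $\sigma_k$, with any profit in $(2H,3H)$. By (L2), the profile remains standard. Do this for every $k$, and then move through overlapping scales. This shows that $\rho_{ij}$ has a single value, independent of the instance.

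Put $\lambda_j=\rho_{1j}$ for $j\ne1$. The product rule gives $\rho_{ij}=\lambda_j/\lambda_i$. So the polynomial of Lemma 2.3.1 is affine with the stated slopes. Its constant term is zero, because $0\le D_i<8M$ and $H$ may tend to $0$. ∎

### 2.4 Tests

A *test* on a layout $X$ has an *auditor* $i\in T$, a set $S\subseteq T$, and a scale $H$ valid for $X^S$. It starts from a standard profile of $X^S$, whose probe items we call *light*. The auditor's profit is raised to some $y_i\in(50M,51M)$. Then *heavy* items are added in one of two ways.

- *First kind.* Here $S=\emptyset$. The auditor also bids $(c,\,y_i+\delta_i)$, with $0<\delta_i<5M$.
- *Second kind.* Here $i\in S$, and $X_j\ne\sigma_j$ on $S$. Each $j\in S$ also bids $(X_j,\,y_j+\delta_j)$, with $\delta_j>0$. We require $\sum_S\delta_j\le H/2$, and $y_j+\delta_j<3H$ for $j\ne i$.

The optimum of a test is below $100M$. So the mechanism loses less than $H/100$, and weighting changes the profit of any packing by less than $H/100$. Put $Y=\sum_Ty_j$. Estimate (P) becomes:

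**(P′)** A packing that leaves out a probe, and is not the auditor's item of weight $c$, has profit at most $Y-5H/4$.

Such a packing is therefore neither the output nor a weighted optimum.

Let $k$ be an ordinary owner and $w\in W_k\cup\{0\}$, or let $k\in S$ and $w\in\{\sigma_k,X_k\}$. Suppose that $w$ fits with the light items of all probes other than $k$. A *version* of the test keeps exactly one item of each of these probes. It is *proper* if $w=0$, or if the kept items fit together with $w$.

**Lemma 2.4.1** *Suppose that in each proper version, $D_k(w)$ is continuous in the profits of the kept items. Then $D_k(w)$ in the test equals its maximum over the proper versions.*

**Proof:** Let $e$ be any bids of the owners other than $k$, with $\mathrm{OPT}(e)<100M$. Fix $x\in(200M,201M)$, and let $k$ bid $(w,x)$ and $(c,x+\delta)$, where $0<\delta<102M$. If $w=0$, take $x=0$ and omit the first item.

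On these bids the mechanism loses less than $H/100$. Owner $k$ selects $c$ if $\delta>D_k(w;e)$, and does not if $\delta<D_k(w;e)$. The best packing without this item has profit $x+\mathrm{OPT}(e;c-w)$. Hence

$$|D_k(w;e)-\mathrm{OPT}(e;c-w)|\le H/100.\tag{4}$$

Call $j$ *needed* if deleting his bid lowers $\mathrm{OPT}(e;c-w)$ by more than $H/2$. For $\delta<D_k(w;e)$, a needed owner must be served, say with the item $(b,y)$. He stays served with any bid that contains an item $(b,y')$ with $y'>y$, and then $k$ still does not select $c$. Letting $\delta$ increase to $D_k(w;e)$, we obtain:

**(N)** A needed owner has an item $(b,y)$ such that $D_k(w)$ does not decrease when he switches to any bid containing $(b,y')$ with $y'>y$, provided the optimum stays below $100M$.

Let $\eta>0$ be small. For the upper bound, use (N) to reduce the two-item probes to one item each, one probe at a time, raising the kept profit by $\eta$. Each is needed at his turn. The auditor is needed because of his large profit, and any other because his base can be added to an optimal packing by (L2). The resulting version is proper, since otherwise (4) and (P′) would show that $D_k(w)$ had decreased.

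For the lower bound, start from any proper version and lower the kept profits of the two-item probes by $\eta$. Restore their bids one at a time. Each is needed at his turn, the auditor because of his large profit and the others by (P′). By (N), $D_k(w)$ does not decrease.

Now let $\eta\to0$ in both bounds. ∎

### 2.5 Bringing in the Real Classes

Assume from now on that the instance is generic for $\lambda$. Let $V(X)$ be the weighted analogue of $Z(X)$. It is attained by a unique ordinary packing. In a standard profile, define the *excess* of a probe $i$ by

$$\varphi_i(X)=\lambda_i\big(y_i+D_i(X_i)\big)-\sum_{j\in T}\lambda_jy_j-V(X).$$

**Lemma 2.5.1** *All excesses are zero.*

**Proof:** We use induction on $|O|$. Lemma 2.3.2 is the case $O=\emptyset$. Let $O\ne\emptyset$, so that $V(X^T)>0$ by (L2).

*Claim. In a test, each ordinary owner selects what some weighted optimum of the test gives him.*

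Let $\ell\in O$, and let $w\in W_\ell\cup\{0\}$ fit with the light items. Consider a proper version in which the auditor keeps $(s,t)$. Let $e$ be the bids other than those of $i$ and $\ell$. The scale $H$ stays valid when $\ell$ is made a probe or a ghost, and the induction hypothesis applies to these layouts.

If $s\ne c$, we assert that

$$\lambda_\ell D_\ell(w)=(\text{weighted profit of the kept items})+V',\tag{5}$$

where $V'$ is the weighted optimum of $O\setminus\ell$ in the room left by $w$ and the kept items.

For $w\ne0$, make $\ell$ a probe of weight $w$. The induction hypothesis gives (5) for $t\in(2H,3H)$, and Lemma 2.1.1(1) extends it to all larger $t$.

For $w=0$, first make $\ell$ a probe of weight $\sigma_\ell$, and give $i$ his light weight. Both excesses vanish, so the pair $i,\ell$ has $\rho_{i\ell}(e)=\lambda_\ell/\lambda_i$ and $\beta=0$. Since $t>42M>6\,\mathrm{OPT}(e)$, Lemma 2.1.1(3) gives

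$$\lambda_\ell D_\ell(0)=\lambda_i(t+\kappa),$$

where $\kappa$ is the value of $D_i(s)$ when $\ell$ is a ghost. If $s\neq c$, the induction hypothesis for that layout yields (5). If $s=c$, then $\kappa=0$ and $\lambda_\ell D_\ell(0)=\lambda_it$.

These formulas are continuous in the profits. By Lemma 2.4.1 and (P′), $\lambda_\ell D_\ell(w)$ in the test is the weighted optimum of the other owners in the room $c-w$. By (P′), an item of $\ell$ that does not fit with the light items occurs neither in the output nor in a weighted optimum. The taxation principle now proves the claim.

We continue by a second induction, on the number of probes with $X_j\ne\sigma_j$. The tests in Steps 1, 2 and 4 use $H=9V(X^T)$, which is valid for all shrinkings of $X$.

*Step 1. If $V(X)>0$, then $\varphi_i(X)\ge0$ at this scale.*

Run a test of the first kind, with $\lambda_i\delta_i$ just below $\sum_{T\setminus i}\lambda_jy_j+V(X)$. The weighted optimum is unique and serves an ordinary owner. By the claim, the mechanism serves him too. So the auditor selects his light item, and $\delta_i\le D_i(X_i)$.

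*Step 2. If $X=X^T$, then $\varphi_i(X)=0$.*

Take $\lambda_i\delta_i$ just above the same value. By the claim, no ordinary owner is served. If the auditor did not select $c$, the profit would be at most $Y$, while the optimum exceeds $Y+H/10$. So $\delta_i\ge D_i(X_i)$.

Together with Step 1, this shows that the excess vanishes on a whole box. By Lemma 2.3.1, it vanishes at all valid scales.

From now on $X\ne X^T$, and all proper shrinkings of $X$ have zero excess.

*Step 3. The excess $\varphi_j(X)$ is a constant $\varphi$, independent of $j$ and of the profile.*

Choose $i$ with $X_i\ne\sigma_i$, and a scale valid for $X^{\{i\}}$. For $j\in T\setminus i$, the layouts $X$ and $X^{\{i\}}$ have the same bids outside $\{i,j\}$. The second layout shows that this pair has $\rho=\lambda_j/\lambda_i$ and $\beta=0$. Lemma 2.1.1(2) then gives $\varphi_j(X)=\varphi_i(X)$.

Since $\varphi_j$ does not depend on $y_j$, the common value depends on no probe's profit. Lemma 2.3.1 extends this to all standard profiles.

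*Step 4. We have $\varphi\le0$.*

With the same $i$, put $v=V(X^{\{i\}})-V(X)\ge0$. It suffices to show

$$\lambda_i\big(D_i(\sigma_i)-D_i(X_i)\big)\ge v.$$

For $v=0$ this follows from $\sigma_i\le X_i$. For $v>0$, run a test of the second kind with $S=\{i\}$ and $\lambda_i\delta_i$ just below $v$. By the claim, the ordinary owners select their best packing for $X^{\{i\}}$. This packing does not fit with $X$. All probes are served, so the auditor selects $\sigma_i$. Thus $\delta_i\le D_i(\sigma_i)-D_i(X_i)$.

*Step 5. We have $\varphi\ge0$.*

By Step 1 we may assume $V(X)=0$. Suppose that $\varphi<0$. Let

$$\theta=\max_{\emptyset\ne U\subseteq T}V(X^U)/|U|>0,$$

and let $S$ be a maximizer that is minimal under inclusion. Then $X_j\ne\sigma_j$ on $S$. The scale $H=9V(X^S)$ is valid for $X^S$, because

$$V(X^{S\cup U})\le\theta(|S|+|U|)\le(|U|+1)V(X^S).$$

Run a test of the second kind with $\theta<\lambda_j\delta_j<\theta+\zeta$ for all $j\in S$, where $\zeta$ is small. Giving up the heavy items of a nonempty $U\subseteq S$ costs more than $\theta|U|\ge V(X^U)$ in weighted profit. So the weighted optimum takes all heavy items. By the claim, no ordinary owner is served.

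The probes, however, face different prices. Let $j\in S$, and fix one of his two items and a version of the test. Let $U\subseteq S$ be the set of two-item probes for which the light item is thereby chosen. By the definition of excess, extended to the auditor's large profit by Lemma 2.1.1(1), $\lambda_j$ times the sum of his profit and his discount equals

$$\sum_{k\in T}\lambda_ky_k+\sum_{k\in S}\lambda_k\delta_k+\begin{cases}\varphi&\text{if }U=\emptyset,\\ V(X^U)-\sum_{k\in U}\lambda_k\delta_k&\text{otherwise.}\end{cases}$$

For $U=S$, the last term exceeds $-m\zeta$. For every other $U$ it is at most a negative number independent of $\zeta$, because $\varphi<0$ and $S$ is minimal. So for small $\zeta$, Lemma 2.4.1 shows that every $j\in S$ strictly prefers his light item to his heavy one.

The output therefore has profit at most $Y$. But the optimum is at least $Y+\sum_S\delta_j>Y+H/10$. This contradiction completes both inductions. ∎

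## 3 The Characterization and its Analysis

In summary, Lemma 2.5.1 with one probe and no ghosts gives, on every loose generic instance,

$$\lambda_iD_i(w;N_{-i})=\mathrm{OPT}_\lambda(N_{-i};c-w)\qquad(w\in W_i).\tag{6}$$

Here $N_{-i}$ denotes the classes other than $N_i$. It remains to exclude a fee for being served at all.

**Theorem 3.0.1** *Fix $m\ge2$, $q\ge2$, the capacity and the bases. For every deterministic truthful mechanism with error $\epsilon\le10^{-5}/m$, there are $\lambda_1,\dots,\lambda_m\in[1-\epsilon,1/(1-\epsilon)]$ with the following property. On every loose instance that is generic for $\lambda$, the selected items form the packing of maximum weighted profit, and every item of $N_i$ has the weighted VCG price*

$$\pi_i(w;N_{-i})=\frac{\mathrm{OPT}_\lambda(N_{-i})-\mathrm{OPT}_\lambda(N_{-i};c-w)}{\lambda_i}.$$

**Proof:** Put $V^*=\mathrm{OPT}_\lambda(N_{-i})$ and $\hat w=c-\sigma+\sigma_i$. Replace $N_i$ by $[\hat w,x]_i$, where $\lambda_ix>V^*$.

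By (L2), $\hat w$ is at least every weight of $N_i$. By (L1), it fits with no other item. So the new instance is loose and generic, and (6) applies to it. For an item $(w,p)$ of another owner $\ell$, we get

$$\lambda_\ell\pi_\ell(w)\ \ge\ \lambda_\ell\big(D_\ell(\sigma_\ell)-D_\ell(w)\big)\ \ge\ \lambda_ix-(V^*-\lambda_\ell p)\ >\ \lambda_\ell p.$$

Hence no other owner is served, and so $i$ must be. Letting $x$ decrease gives $\lambda_i\pi_i(\hat w)\le V^*$.

On the other hand, (6) and (L2) give $\lambda_i\big(\pi_i(\hat w)-\pi_i(\sigma_i)\big)=V^*$. Therefore $\pi_i(\sigma_i;N_{-i})=0$, and (6) for the original instance yields the stated prices.

At these prices each owner maximizes $\lambda_ip+\mathrm{OPT}_\lambda(N_{-i};c-w)$. The weighted optimum is unique, so he selects his part of it. ∎

The order $1/m$ cannot be improved. Optimize over the packings that serve at most $m-1$ owners, and charge VCG payments over this range. This mechanism is truthful and has error $1/m$. On a loose instance of $m$ one-item classes that fit together, it is not optimal for any $\lambda$.

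### 3.1 Complexity of Truthful Schemes for the 0-1 MCKP

**Theorem 3.1.1** *Consider an approximation scheme for the 0-1 MCKP with rational profits that is a deterministic truthful mechanism for every $\epsilon$, $m$ and $c$.*

1. *Any integer instance with $m\ge2$ classes of at most $q$ items can be solved exactly by polynomially many calls to the scheme, with $\epsilon=10^{-5}/m$ and inputs of polynomial size.*
2. *The scheme is not an FPTAS unless $\mathbf P=\mathbf{NP}$, even for $q=2$.*
3. *If $q=\infty$ and the Exponential Time Hypothesis holds, its running time on inputs of size $L$ is not bounded by $F(\epsilon)L^{o(1/\epsilon)}$ for any function $F$.*

**Proof:** Change the profit $p$ of the $j$-th item of class $i$ to $(n+1)^mp+j(n+1)^{i-1}$. Distinct packings now have distinct integer profits, and the new optimal packing is optimal for the old profits. Let $P$ be the sum of all new profits. Make the instance loose as in Section 1.1, and call its capacity $c'$.

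To estimate $\lambda_i$ for $i\ne1$, let every owner bid one item of weight $c'-\sigma$. Give owner $1$ profit $t\in[1/2,2]$, owner $i$ profit $1$, and each other owner $k$ profit $4^{-k}$. By Theorem 3.0.1, owner $1$ is served if $t>\lambda_i$ and unserved if $t<\lambda_i$. Binary search finds a rational $\hat\lambda_i$ with $|\lambda_i/\hat\lambda_i-1|<1/(4P)$.

Divide the profits of class $i$ by $\hat\lambda_i$, where $\hat\lambda_1=1$. The weighted profit of each packing is now within $1/4$ of its integer profit. So the instance is generic, and one more call returns the exact optimum. This proves part 1.

Part 2 follows by applying part 1 to the 0-1 Knapsack problem, with one item in each class.

For part 3, we use the sparsification lemma [8] and the standard reduction from 3-SAT. Under the hypothesis, they give an $\alpha>0$ such that Subset Sum on $\nu$ numbers of $\mathbf O(\nu)$ bits cannot be solved in time $\mathbf O(2^{\alpha\nu})$.

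Discard the numbers above the target, and split the rest evenly into $m$ groups. Let class $i$ list the positive subset sums of group $i$ that do not exceed the target, each with profit equal to weight. This instance has size $2^{\nu/m}\mathrm{poly}(\nu)$. By part 1, the assumed running time would solve it in time $2^{(\nu/m)\cdot o(m)}\mathrm{poly}(\nu)$. For a large constant $m$, this is a contradiction. ∎

Part 3 matches the running time $L^{\mathbf O(1/\epsilon)}$ of the truthful PTAS in [4].

## 4 Conclusion

We showed that a deterministic truthful mechanism for the 0-1 MCKP with error at most $10^{-5}/m$ is weighted VCG on all loose generic instances. The exact treatment of $\Theta(1/\epsilon)$ classes in [4] is thus forced by truthfulness.

Three questions remain. We did not optimize the constant, and we do not know whether every $\epsilon<1/m$ suffices. We do not describe instances that are not loose, where the Triage auctions of [5] show that other behaviour can occur. Finally, our characterization does not cover a fixed $\epsilon$ with many more than $1/\epsilon$ owners.

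## References

[1] M.S. Bansal, V.Ch. Venkaiah, "Improved Fully Polynomial time Approximation Scheme for the 0-1 Multiple-choice Knapsack Problem", *Technical Report IIIT-H/TR/2004/003, IIIT Hyderabad,* (2004).

[2] P. Briest, P. Krysta, B. Vöcking, "Approximation Techniques for Utilitarian Mechanism Design", *Proc. STOC,* (2005).

[3] S. Dobzinski, S. Dughmi, "On the Power of Randomization in Algorithmic Mechanism Design", *Proc. FOCS,* (2009). arXiv:0904.4193.

[4] S. Dobzinski, N. Nisan, "Mechanisms for Multi-Unit Auctions", *Journal of Artificial Intelligence Research,* (37), (2010): 85–98.

[5] S. Dobzinski, N. Nisan, "Multi-Unit Auctions: Beyond Roberts", *Proc. ACM EC,* (2011). arXiv:1004.1449.

[6] S. Dobzinski, M. Sundararajan, "On Characterizations of Truthful Mechanisms for Combinatorial Auctions and Scheduling", *Proc. ACM EC,* (2008).

[7] J. Green, J.-J. Laffont, "Characterization of Satisfactory Mechanisms for the Revelation of Preferences for Public Goods", *Econometrica,* (45), (1977): 427–438.

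[8] R. Impagliazzo, R. Paturi, F. Zane, "Which Problems Have Strongly Exponential Complexity?", *J. Comput. System Sci.,* (63), (2001): 512–530.

[9] R. Lavi, A. Mu'alem, N. Nisan, "Towards a Characterization of Truthful Combinatorial Auctions", *Proc. FOCS,* (2003).

[10] E.L. Lawler, "Fast Approximation Algorithms for Knapsack Problems", *Mathematics of Operations Research,* (4), (1979): 339–356.

[11] S. Nath, A. Sen, "Affine Maximizers in Domains with Selfish Valuations", *ACM Transactions on Economics and Computation,* (3), (2015).

[12] K. Roberts, "The Characterization of Implementable Choice Rules", in *Aggregation and Revelation of Preferences,* North-Holland, (1979).

[13] B. Vöcking, "A Universally-Truthful Approximation Scheme for Multi-Unit Auctions", *Proc. SODA,* (2012).
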